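# Exact communication cost of distributed optimization with local domains on signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many bits must cross the links of a structurally balanced signed network before every agent knows its own components of a minimizer to accuracy $\varepsilon$. Let component $p$ be shared by $N_p\ge2$ agents, and put $\tau=\sum_p(N_p-1)$. For any strongly convex problem with Lipschitz gradients and private linear terms, every protocol needs $2\tau\log_2(1/\varepsilon)-O(1)$ bits. The coefficient rises to at least $2\tau+2$ if some component induces a disconnected subgraph. When all induced subgraphs are connected, a coded primal-dual algorithm attains the coefficient $2\tau$ on unconstrained strongly convex problems with bounded Lipschitz Hessians, provided that the Hessian at the minimizer is generic. Local computation is unrestricted. A three-agent example shows that attaining $2\tau$ can require unboundedly many rounds.

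**Key Words:** distributed optimization, local domains, signed network, communication complexity, primal-dual method.

## 1 Introduction

In many multi-agent problems, each cost function involves only a few components of the variable. Mota et al. [2] exploited such local domains to save communication. Ren et al. [1] gave a primal-dual iteration for local domains on signed networks, where the agents seek bipartite consensus [3]. They assume that the agents sharing a component induce a connected subgraph, and they exchange that component only within this subgraph. If each subgraph is thinned to a spanning tree, one iteration transmits $2\tau$ real numbers. We study how far this saving can be pushed by any method, including methods that code across components.

Lower bounds on the number of bits go back to Tsitsiklis and Luo [4] for two agents. Alistarh and Korhonen [5] treated many agents with a common domain, with bounds that are tight up to constant factors for quadratics. Ghadiri et al. [6] gave algorithms for functions of subsets of the coordinates in a blackboard model. These works do not determine leading constants.

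The closest lower bound is that of Su and El Gamal [7] for averaging $N$ Gaussian sources. On a general network, their cut-set bound has coefficient $N$ per component, while collecting and redistributing the sum has coefficient $2(N-1)$. The latter is optimal for uncoded summation [8]. For coded summation, a similar gap of up to a factor two appears in [9]. Local domains add a difficulty on the algorithmic side: each component of the minimizer can depend on all the data, and in general no agent can collect these data within the budget $2\tau$.

This paper makes two contributions. First, we prove the lower bound $2\tau\log_2(1/\varepsilon)-O(1)$ for smooth strongly convex problems with private linear terms, on every network and for arbitrary overlapping domains. In particular, this closes the gap in [7] as $\varepsilon\to0$. We also show that the connectivity assumption of [1] is necessary for attaining the bound. Second, under that assumption, we attain the bound for unconstrained strongly convex problems with bounded Lipschitz Hessians and a generic Hessian at the minimizer. To leading order, the whole computation then costs as much as *one* spanning-tree iteration of [1] at the final precision.

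The lower bound combines Shearer's lemma with the entropy power inequality. The algorithm borrows the use of monomials in generic coefficients from interference alignment [10, 11]. Resolving the monomials one after another follows the idea of cooperation alignment [12]. There the transmitted signals are designed to have this structure, whereas here arbitrary data must be quantized onto it.

Section 2 fixes the model. Section 3 constructs the algorithm, and Section 4 proves the upper and lower bounds. Section 5 contains examples, and Section 6 concludes.

**Notations:** Logarithms have base 2, and $L=\log(1/\varepsilon)$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. Put
$$\operatorname{mmse}(Z|Y)=\mathbb E\|Z-\mathbb E[Z|Y]\|^2,\qquad \gamma(v)=\tfrac12\log(2\pi ev).$$
Local vectors and matrices are padded with zeros when added. The constant $C$ may change from line to line and never depends on $\varepsilon$.

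## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Let $G(V,E)$ be an undirected signed graph with $N$ agents. It is structurally balanced if there are $\sigma_i\in\{1,-1\}$ such that each edge $(i,j)$ has sign $\sigma_i\sigma_j$.

A *protocol* runs in time slots and may use a shared random seed that is independent of the data. Whether a bit is due in a given direction of a link is determined by the slot number, the seed and the earlier bits on that link. Thus variable-length messages are allowed, but silence carries no information. Each transmitted bit and each final output is a measurable function of the agent's data, the seed and the bits it has received. The cost $T$ is the total number of bits on all links. To *announce* a string is to forward it over every link, at a cost of at most $2|E|$ per bit.

Let $M_e$ be the transcript of link $e$, let $M=(M_e)_{e\in E}$, and let $M_i$ collect the transcripts of the links at agent $i$. For $U\subseteq V$, let $M_{\partial U}$ and $M_U^\circ$ collect those with exactly one end and with both ends in $U$, respectively.

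Three standard facts will be used.

**Lemma 1** (rectangle property, see [13]). *Fix the seed, let the agents' data $b_i$ be independent, and let $T<\infty$ almost surely. Partition the agents into groups. Given the transcripts of the links between different groups, the data of the groups are independent.*

*Proof.* These transcripts take a given value exactly when each group, fed with the specified incoming bits, produces the specified outgoing bits. Each such condition involves the data of one group only. □

**Lemma 2** (Shearer's lemma in ordered form, see [14]). *For every $U\subseteq V$ and every random variable $Y$,*
$$\sum_{i\in U}H(M_i|Y)\ge H(M_{\partial U}|Y)+2H(M_U^\circ|M_{\partial U},Y).$$

*Proof.* Order the links that meet $U$, with the boundary links first. The chain rule gives $H(M_i|Y)\ge\sum_{e\ni i}H(M_e|(M_{e'})_{e'<e},Y)$. Sum over $i\in U$. □

**Lemma 3** ([15]). *If $Z\in\mathbb R^q$ has finite variance, then $h(Z|Y)\le q\,\gamma(\operatorname{mmse}(Z|Y))$. If $Z_1,\dots,Z_k$ are independent real variables with densities and finite variances, then*
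$$h\Big(\frac{Z_1+\dots+Z_k}{\sqrt k}\Big)\ge\frac1k\sum_{j=1}^kh(Z_j).\tag{1}$$

### 2.2 Problem Formulation

We consider the problem of [1] without local constraints:
$$\min_{x\in\mathbb R^n}f(x)=\sum_{i=1}^Nf_i(x_{S_i}),\qquad S_i\subseteq\{1,\dots,n\}.\tag{2}$$
Lower bounds for (2) also apply to methods for the larger, constrained class. The graph and the sets $S_i$ are public, while $f_i$ is known only to agent $i$. As in [1], the output $x^i$ of agent $i$ should approximate $\sigma_ix^*_{S_i}$, where $x^*$ is the minimizer. The error is defined by
$$\mathrm{err}^2=\sum_i\|\sigma_ix^i-x^*_{S_i}\|^2.$$
Let $V_p=\{i:p\in S_i\}$, let $G_p$ be the subgraph induced by $V_p$, and put
$$N_p=|V_p|,\qquad m=\sum_i|S_i|=\sum_pN_p,\qquad \tau=m-n.$$

**Assumption 1.** *(a) $G$ is connected and structurally balanced, $\sigma$ is known, and $N_p\ge2$ for all $p$. (b) Every $G_p$ is connected.*

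Part (a) is in force throughout, and part (b) only where stated. The next assumption is used for the upper bound.

**Assumption 2.** *There are public constants $\mu,l>0$ such that $f$ is $\mu$-strongly convex and, for each $i$, $\|\nabla f_i(0)\|\le l$, $\|\nabla^2f_i\|\le l$ and $\nabla^2f_i$ is $l$-Lipschitz.*

For a positive definite matrix $Q$, let $\mathcal P$ be the set of pairs $e=\{p,q\}$ with $p\ne q$ and $Q_{pq}\ne0$. Define
$$\theta_e(Q)=-Q_{pq}/\sqrt{Q_{pp}Q_{qq}},\qquad e\in\mathcal P.$$
We call $Q$ *generic* if these numbers are algebraically independent over the rationals. Diagonal matrices are generic. So is almost every positive definite matrix with any prescribed zero pattern, since the exceptional vectors $\theta$ lie in countably many algebraic hypersurfaces.

## 3 Algorithm Design

We begin by showing that any finite set of reals can serve as a set of digits with negligible redundancy.

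**Lemma 4.** *Let $\mathcal A\subset[-\Gamma,\Gamma]$ have at least two elements, with pairwise distances at least $1/\Gamma$. For every integer $R\ge1$ there are reals $\xi_1,\dots,\xi_R$ and a set $\mathcal Z$ of at most $CR^2$ reals such that every $\beta\in[-\Gamma,\Gamma]$ is within $2|\mathcal A|^{-R}$ of a number*
$$z+\sum_{j=1}^R\xi_ja_j,\qquad z\in\mathcal Z,\quad a_j\in\mathcal A.$$
*Here $C$ depends only on $\Gamma$ and $|\mathcal A|$.*

*Proof.* Put $\delta=|\mathcal A|^{-R}$, and draw the $\xi_j$ independently and uniformly from $[0,\Gamma]$. For each $a\in\mathcal A^R$, place an arc of length $\delta$ on $\mathbb R/\mathbb Z$ with center $\sum_j\xi_ja_j$. A uniform variable on an interval of length at least 1 has density at most 2 modulo 1. Hence the difference of the centers of two different arcs has density at most 2, and their expected overlap is at most $2\delta^2$.

The sum $F$ of the indicators of the arcs therefore satisfies $\int F=1$ and $\mathbb E\int F^2\le3$. Fix $\xi$ with $\int F^2\le3$. By Cauchy–Schwarz, the union of the arcs has measure at least $1/3$.

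A random translate of this union covers on average at least a third of any measurable set. Thus $O(R)$ translates leave uncovered a set of measure at most $\delta$, and every point is within $2\delta$ of a translated center. Lifting to $\mathbb R$ adds an integer of modulus at most $\Gamma+R\Gamma^2+2$. Let $\mathcal Z$ consist of the sums of such an integer and one of the translations. □

Let $\hat Q$ be a public positive definite matrix with $\hat Q_{pq}=0$ whenever $V_p\cap V_q=\emptyset$. A *$K$-solver* for $\hat Q$ is a deterministic protocol with a fixed schedule for the following task. Agent $i$ starts with $g_i\in[-1,1]^{S_i}$. It ends with a vector $\tilde g_i\in\mathbb R^{S_i}$ and the exact value of $u_{S_i}$, where
$$\|\tilde g_i-g_i\|_\infty\le2^{-K},\qquad \hat Qu=\sum_i\tilde g_i.\tag{3}$$
Announcing rounded inputs gives one such solver. Let $c(\hat Q,K)$ be the least cost of a $K$-solver.

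**Lemma 5.** *Let Assumption 1 hold, and let $Q$ be positive definite with $Q_{pq}=0$ whenever $V_p\cap V_q=\emptyset$. Suppose that $Q$ is generic, or that some agent holds all components. For every $\eta>0$ there are $K_0$ and a neighborhood of $Q$ such that*
$$c(\hat Q,K)\le(2\tau+\eta)K$$
*for all $K\ge K_0$ and all $\hat Q$ in this neighborhood with the zero pattern of $Q$.*

*Proof.* Fix a rooted spanning tree of each $G_p$. These trees have $\tau$ edges in total.

If agent $i_0$ holds all components, root every tree at $i_0$. The other agents round their inputs to multiples of $2^{-K}$ and add them along the trees. Agent $i_0$ solves the system, rounds the solution to a vector $u$ with $K+O(1)$ bits per entry, and sends each $u_p$ down its tree. It sets $\tilde g_{i_0}=\hat Qu-\sum_{i\ne i_0}\tilde g_i$. This gives (3) at cost $2\tau(K+O(1))$.

Now let $Q$ be generic, and put $d=|\mathcal P|$ and $\theta=\theta(\hat Q)$. With $y_p=\hat Q_{pp}^{1/2}u_p$ and $\beta_{ip}=\hat Q_{pp}^{-1/2}\tilde g_{ip}$, the system in (3) becomes
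$$(\mathrm{Id}-\Theta)y=\sum_i\beta_i,\tag{4}$$
where $\Theta_{pq}=\theta_{\{p,q\}}$ for pairs in $\mathcal P$ and all other entries of $\Theta$ vanish.

*Quantization.* For positive integers $D$ and $w$ to be chosen, let $\mathcal I=\{0,\dots,D-1\}^{\mathcal P}$ and $J=|\mathcal I|=D^d$. Define
$$\mathcal A=\Big\{\sum_{\alpha\in\mathcal I}B_\alpha\theta^\alpha:\ B_\alpha\in\{0,\dots,2^w-1\}\Big\},\qquad\theta^\alpha=\prod_e\theta_e^{\alpha_e}.$$
For $\hat Q=Q$, these $2^{wJ}$ numbers are distinct by genericity. They stay bounded and uniformly separated for $\hat Q$ near $Q$. By Lemma 4, for some $R$ with $RwJ\le K+O(1)$, each agent can meet the first condition of (3) with
$$\beta_{ip}=z_{ip}+\sum_{j=1}^R\xi_j\sum_{\alpha\in\mathcal I}B^j_{ip\alpha}\theta^\alpha.$$
The numbers $z_{ip}$ are announced, at cost $O(\log K)$.

*Exchange.* For each $j$, and in order of increasing $|\alpha|=\sum_e\alpha_e$, the agents of $V_p$ compute the integer
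$$Y^j_{p\alpha}=\sum_{i\in V_p}B^j_{ip\alpha}+\sum_{e=\{p,q\}\in\mathcal P,\ \alpha_e\ge1}Y^j_{q,\alpha-1_e},\tag{5}$$
where $1_e$ is the unit vector at $e$. The term for $e=\{p,q\}$ is supplied by a designated agent of $V_p\cap V_q$, which has already learned it. The sum is accumulated up the tree of $G_p$ and then sent down.

Induction gives $0\le Y^j_{p\alpha}<N2^wn^{|\alpha|}$. Hence every message fits in $w'=w+\lceil\log N+dD\log n\rceil$ bits, and the exchange costs $2\tau RJw'$.

*Correction.* The agents announce every $Y^j_{p\alpha}$ for which some $\alpha_e$ equals $D-1$. There are at most $nRJd/D$ such integers. All agents then know
$$\rho^j_p=\sum_{e=\{p,q\}\in\mathcal P}\theta_e\sum_{\alpha:\ \alpha_e=D-1}Y^j_{q\alpha}\theta^\alpha,$$
and the agents of $V_p$ know $P^j_p=\sum_\alpha Y^j_{p\alpha}\theta^\alpha$. Multiplying (5) by $\theta^\alpha$ and summing over $\mathcal I$ gives
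$$\big((\mathrm{Id}-\Theta)P^j\big)_p=\sum_{i\in V_p}\sum_\alpha B^j_{ip\alpha}\theta^\alpha-\rho^j_p.$$
Consequently the exact solution of (4) is
$$y=\sum_j\xi_jP^j+(\mathrm{Id}-\Theta)^{-1}\Big(\sum_iz_i+\sum_j\xi_j\rho^j\Big),$$
and every agent of $V_p$ can evaluate $y_p$. The total cost is at most
$$\Big(2\tau+\frac{2|E|nd}{D}\Big)\frac{w'}{w}\big(K+O(1)\big)+O(\log K).$$
Choose $D$ large, then $w$ large, then the neighborhood, and finally $K_0$. □

The local gradients need not vanish at $x^*$. The algorithm therefore subtracts multipliers $\lambda_i$ that sum to zero. Because the system in (3) is solved exactly, updating these multipliers needs no communication. Below, $K_*,C_0,C_1,C_2$ are constants that depend only on $N,n,\mu,l$.

---

**Algorithm 1**

1. **Initialization:** Set $K=\max\{K_*,\lceil L^{1/3}\rceil\}$. Run gradient descent on $f$ from $0$, announcing all local gradients to $K+O(1)$ bits, to obtain a common point $x^0$ with $\|x^0-x^*\|\le2^{-K}$.
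2. **Hessians:** Announce the local Hessians at $x^0$ to the same precision. Form their sum and set its off-diagonal entries of modulus at most $C_02^{-K}$ to zero. Call the result $\hat Q$. Absorb each change into the rounded Hessian of one agent holding both components, so that $\hat Q=\sum_i\hat Q_i$.
3. **Multipliers:** Announce the rounded gradients at $x^0$. Subtract from their $p$th entries the mean over $V_p$, obtaining $\lambda_i^0$ with $\sum_i\lambda_i^0=0$. Set $r_0=C_12^{-K}$.
4. **For $k=0,1,\dots$:** Put $g_i^k=\nabla f_i(x^k_{S_i})-\lambda_i^k$. Run a cheapest $K$-solver for $\hat Q$ on $g_i^k/r_k$, and multiply its results by $r_k$ to obtain $\tilde g_i^k$ and $u^k_{S_i}$. Update
$$x^{k+1}_{S_i}=x^k_{S_i}-u^k_{S_i},\qquad\lambda_i^{k+1}=\lambda_i^k+\tilde g_i^k-\hat Q_iu^k_{S_i},\qquad r_{k+1}=C_22^{-K}r_k.$$
5. **Stop** as soon as $\sqrt N\,m\,r_k/\mu\le\varepsilon$, and output $\sigma_ix^k_{S_i}$.

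---

The schedule in step 4 depends only on announced bits, which have crossed every link. Hence Algorithm 1 is a protocol in the sense of Section 2.1.

## 4 Complexity Analysis

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 ends with $\mathrm{err}\le\varepsilon$. If $Q=\nabla^2f(x^*)$ is generic, or if some agent holds all components, then*
$$T\le(2\tau+o(1))\log(1/\varepsilon)\qquad(\varepsilon\to0).$$
*The bound is uniform over the instances with the same $\mu$, $l$ and $Q$.*

*Proof.* A gradient step of size $1/(Nl)$ is a contraction with factor $1-\mu/(Nl)$, and $\|x^*\|\le Nl/\mu$. Thus step 1 needs $O(K)$ iterations, all announced numbers are bounded, and steps 1–3 cost $O(K^2)=o(L)$.

Choose $C_0$ so that the announced sum of Hessians is entrywise within $C_02^{-K}$ of $Q$. Then
$$\|\hat Q_i-\nabla^2f_i(x^*_{S_i})\|\le C2^{-K}.$$
For $K_*$ large, the eigenvalues of $\hat Q$ are at least $\mu/2$. Also, $\hat Q$ has the zero pattern of $Q$ once $K$ is large in terms of $Q$. Since $\|\nabla f(x^0)\|\le C2^{-K}$, we can choose $C_1$ so that $\|g_i^0\|_\infty\le r_0$.

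By (3), the updates preserve $\sum_i\lambda_i^k=0$, so $\sum_ig_i^k=\nabla f(x^k)$. Suppose that $\|g_i^k\|_\infty\le r_k\le r_0$ for all $i$. Then
$$\|x^k-x^*\|\le mr_k/\mu,\qquad\|u^k\|\le Cr_k.\tag{6}$$
The updates give
$$g_i^{k+1}=(g_i^k-\tilde g_i^k)+\big[\nabla f_i(x^k_{S_i}-u^k_{S_i})-\nabla f_i(x^k_{S_i})+\hat Q_iu^k_{S_i}\big].$$
By (6), the segment from $x^k$ to $x^{k+1}$ lies within $C2^{-K}$ of $x^*$. On this segment $\nabla^2f_i$ is within $C2^{-K}$ of $\hat Q_i$. Hence $\|g_i^{k+1}\|_\infty\le C_22^{-K}r_k$ for a suitable $C_2$. Taking $K_*\ge1+\log C_2$ closes the induction, and (6) gives the stated accuracy.

Step 4 is executed at most $1+(L+C)/(K-\log C_2)$ times. By Lemma 5, for any $\eta>0$ and all small $\varepsilon$, each execution costs at most $(2\tau+\eta)K$. □

We turn to lower bounds. Let agent $i$ hold $b_i=(b_{ip})_{p\in S_i}$, where all $b_{ip}$ are independent and identically distributed, with finite variance and finite differential entropy $h_0$. Put
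$$s=\sum_ib_i,\qquad t_p=\frac{s_p}{\sqrt{N_p}},\qquad v_p=\frac1{N_p}\sum_{i\in V_p}\operatorname{mmse}(b_{ip}|M).$$
All bounds on $\mathbb ET$ in the theorems below are convex in the mean squared errors. By Jensen's inequality we may therefore fix the seed. We may also assume $\mathbb ET<\infty$.

**Lemma 6.** *With the seed fixed,*
$$\mathbb ET\ge\sum_iH(M_i|b_i)\ge\sum_iH(M_i)-H(M),\tag{7}$$
$$2H(M|s)-H(M)\ge\sum_p\big[N_ph_0-2h(t_p)-(N_p-2)\gamma(v_p)\big].\tag{8}$$

*Proof.* For fixed $b_i$, the chronological string of bits received by agent $i$ determines $M_i$. The possible strings form a prefix-free set, because each prefix determines whether another bit is due. Thus $H(M_i|b_i)$ is at most the expected number of bits received by $i$. In the same way $H(M)\le\mathbb ET<\infty$. Independence of the $b_i$ gives
$$\sum_iI(M_i;b_i)\le\sum_iI(M;b_i)\le I(M;b)=H(M),$$
and (7) follows.

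Let $F_p$ consist of $M$ and all $b_{iq}$ with $q<p$. Put $a_p=h\big((b_{ip})_{i\in V_p}\,|\,F_p\big)$, so that $h(b|M)=\sum_pa_p$. By Lemma 1, the vectors $b_i$ are independent given $M$. They remain independent after conditioning on some entries of each. Lemma 3 and concavity of $\gamma$ therefore give
$$a_p\le N_p\gamma(v_p),\qquad h(t|M)\ge\sum_ph(t_p|F_p)\ge\sum_p\frac{a_p}{N_p}.$$
The $t_p$ are independent, so
$$2H(M|s)-H(M)=I(M;b)-2I(M;t)\ge\sum_p\Big[N_ph_0-2h(t_p)-\Big(1-\frac2{N_p}\Big)a_p\Big].$$
Since $N_p\ge2$, this proves (8). □

Write $H(M_i)=I(M_i;s)+H(M_i|s)$ in (7), and apply Lemma 2 with $U=V$. This yields
$$\mathbb ET\ge\sum_iI(M_i;s)+\big[2H(M|s)-H(M)\big].\tag{9}$$
For averaging, (9) leads to an explicit bound at every accuracy.

**Theorem 2.** *Let Assumption 1(a) hold, and let $f_i=\frac12\|x_{S_i}-b_i\|^2$ with $b$ as above. Put $\nu=2^{2h_0}/(2\pi e)$. If a protocol satisfies*
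$$\frac1{N_p}\sum_{i\in V_p}\mathbb E(\sigma_ix^i_p-x_p^*)^2\le\varepsilon_p^2\quad\text{for all }p,$$
*then*
$$\mathbb ET\ge\sum_p(N_p-1)\log\frac{(N_p-1)\,\nu}{N_p^2\,\varepsilon_p^2}.\tag{10}$$

*Proof.* Here $x_p^*=s_p/N_p$. Fix $p$, put $\delta_p=N_p^2\varepsilon_p^2/(N_p-1)$, and define
$$c_i=\operatorname{mmse}(b_{ip}|M_i),\qquad d_i=\operatorname{mmse}(s_p-b_{ip}|M_i),\qquad i\in V_p.$$
By Lemma 1, given $M_i$, the vector $b_i$ is independent of the other agents' data. Those data and $M_i$ determine $M$. It follows that
$$c_i=\operatorname{mmse}(b_{ip}|M),\qquad d_i=\operatorname{mmse}(s_p|M_i,b_i),\qquad\operatorname{mmse}(t_p|M_i)=\frac{c_i+d_i}{N_p}.$$
By the second identity and the accuracy assumption, the mean of the $d_i$ is at most $(N_p-1)\delta_p$. Moreover,
$$d_i\ge\operatorname{mmse}(s_p-b_{ip}|M)=\sum_{j\in V_p\setminus\{i\}}c_j.$$
Averaging over $i$ gives $v_p\le\delta_p$. Hence the mean of $\operatorname{mmse}(t_p|M_i)$ over $V_p$ is also at most $\delta_p$.

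Independence of the $t_p$, Lemma 3 and concavity now give
$$\sum_iI(M_i;s)\ge\sum_p\sum_{i\in V_p}I(M_i;t_p)\ge\sum_pN_p\big[h(t_p)-\gamma(\delta_p)\big].$$
Insert this and (8) into (9):
$$\mathbb ET\ge\sum_p\big[(N_p-2)h(t_p)+N_ph_0-2(N_p-1)\gamma(\delta_p)\big].$$
Finally, $h(t_p)\ge h_0$ by (1), which gives (10). □

For Gaussian data, $(N_p-1)\nu/N_p^2$ is exactly the least mean squared error without communication. With a common domain, (10) replaces the factor $N/2$ in the cut-set bound of [7] by $N-1$.

The next theorem allows coupling between the components.

**Theorem 3.** *Let Assumption 1(a) hold. Let $\varphi_i$ be public convex functions with Lipschitz gradients such that $\varphi(x)=\sum_i\varphi_i(x_{S_i})$ is strongly convex. Let $f_i=\varphi_i-\langle b_i,\cdot\rangle$, with $b$ uniform on $[-1,1]^m$. Every protocol with $\mathbb E\,\mathrm{err}^2\le\varepsilon^2$ satisfies*
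$$\mathbb ET\ge2\tau\log(1/\varepsilon)-C.\tag{11}$$
*If some $G_p$ is disconnected, then*
$$\mathbb ET\ge(2\tau+2)\log(1/\varepsilon)-C.\tag{12}$$
*The constant $C$ does not depend on the protocol.*

*Proof.* We have $s=\nabla\varphi(x^*)$, and $\nabla\varphi$ is a bi-Lipschitz bijection. Thus $x^*$, like $s$, has bounded support and bounded density. The same holds for its marginals.

Say that $Y$ *resolves* $Z$ if $\operatorname{mmse}(Z|Y)\le C\varepsilon^2$. We use the following observation.

(∗) *If both $(M_{\partial U},b_U)$ and $(M_{\partial U},b_{V\setminus U})$ resolve $Z$, then $M_{\partial U}$ resolves $Z$.*

Indeed, the two estimates $Z_1,Z_2$ are independent given $M_{\partial U}$, by Lemma 1. Hence $\operatorname{mmse}(Z_1|M_{\partial U})\le\mathbb E\|Z_1-Z_2\|^2\le C\varepsilon^2$, and (∗) follows from the triangle inequality.

Take $U=\{i\}$. Since every $N_p\ge2$, the outputs of the other agents cover all components. So $(M_i,b_{V\setminus\{i\}})$ resolves $x^*$, hence $s$, hence $b_i$. By (∗), $M_i$ resolves both $b_i$ and $x^*_{S_i}$. In particular $v_p\le C\varepsilon^2$. Lemma 3 and (8) now give
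$$I(M_i;x^*_{S_i})\ge|S_i|L-C,\qquad2H(M|s)-H(M)\ge(m-2n)L-C.\tag{13}$$
As $I(M_i;s)\ge I(M_i;x^*_{S_i})$, inequality (9) proves (11).

Suppose next that $V_p$ splits into nonempty sets $U_1,U_2$ with no edge between them. Put $U_3=V\setminus V_p$, $A_1=M_{\partial U_1}$ and $A_2=M_{\partial U_2}$. Then $A=(A_1,A_2)$ is $M_{\partial U_3}$. Let $x^*_{-p}$ be $x^*$ with component $p$ removed. For $i\in U_3$, it contains $x^*_{S_i}$. Therefore (13) gives
$$\sum_iH(M_i)\ge mL-C+\sum_{i\in U_1\cup U_2}H(M_i|s)+\sum_{i\in U_3}H(M_i|x^*_{-p}).$$
Apply Lemma 2 to each of $U_1,U_2,U_3$, and use
$$H(M|s)\le H(A|s)+H(M^\circ_{U_1}|A_1,s)+H(M^\circ_{U_2}|A_2,s)+H(M^\circ_{U_3}|A,x^*_{-p}).$$
Conditioning on $s$ is the same as conditioning on $x^*$, so we obtain
$$\sum_iH(M_i)\ge mL-C+2H(M|s)+I(A_1;A_2|s)+I(A;x_p^*|x^*_{-p}).\tag{14}$$

It remains to bound the last two terms. By optimality of $x^*$,
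$$\lambda:=\sum_{i\in U_1}\partial_pf_i(x^*_{S_i})=-\sum_{i\in U_2}\partial_pf_i(x^*_{S_i}).$$
The data and outputs of either $U_1$ or $U_2$ resolve $\lambda$ and $x_p^*$. By (∗), each of $A_1$ and $A_2$ resolves both quantities. Since $h(x_p^*|x^*_{-p})$ is finite, Lemma 3 gives $I(A;x_p^*|x^*_{-p})\ge L-C$.

Let $\Lambda=\lfloor\lambda/\varepsilon\rfloor$. For $j=1,2$, the integer $\Lambda-\lfloor\mathbb E[\lambda|A_j]/\varepsilon\rfloor$ has bounded second moment, so $H(\Lambda|A_j)\le C$. On the other hand, $\lambda$ is a function of $s$ minus $\sum_{i\in U_1}b_{ip}$. As $U_1$ and $U_2$ are nonempty, $h(\lambda|s)$ is finite, and $H(\Lambda|s)\ge h(\lambda|s)+L$. Hence
$$I(A_1;A_2|s)\ge H(\Lambda|s)-H(\Lambda|A_1)-H(\Lambda|A_2)\ge L-C.$$
Combining (7), (13) and (14) proves (12). □

**Corollary 1.** *In the setting of Theorem 3, let the $\varphi_i$ be quadratic and let $\nabla^2\varphi$ be generic. Let $T^*(\varepsilon)$ be the infimum of $\mathbb ET$ over protocols with $\mathbb E\,\mathrm{err}^2\le\varepsilon^2$. Then*
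$$\lim_{\varepsilon\to0}\frac{T^*(\varepsilon)}{\log(1/\varepsilon)}=2\sum_p(N_p-1)$$
*if and only if every $G_p$ is connected.*

*Proof.* All these instances have the same Hessian and satisfy Assumption 2 with common constants. Apply Theorems 1 and 3. □

## 5 Examples

The six-agent example of [1] has
$$V_1=\{1,4,5,6\},\qquad V_2=\{1,2,3,4,6\},\qquad V_3=\{2,3,5,6\},$$
so $m=13$ and $\tau=10$. Agent 6 holds all components. For problems with these domains under Assumptions 1 and 2, the optimal coefficient is therefore 20, with no genericity condition. Counting only what each agent must receive gives 13. If all six agents held all three components, the optimal coefficient would be 30.

The increment in (12) cannot be enlarged. Take a path of three agents and a single component, held only by the two ends. Then $\tau=1$, and relaying both inputs costs $4L+O(1)$ bits.

Finally, let $G$ be a triangle with $S_i=\{1,2,3\}\setminus\{i\}$, so that $2\tau=6$. Let the $\varphi_i$ be convex quadratic forms whose total Hessian $Q$ is positive definite and has no zero entry. Collecting the data at one agent and returning the answers costs $8L+O(1)$ bits. For generic $Q$, Algorithm 1 lowers the coefficient to 6. No bounded number of rounds can do this. Here a round consists of one message in each direction of each link, computed from the sender's data and the messages it received in earlier rounds.

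**Proposition 1.** *For this triangle, with $b$ as in Theorem 3, every $r$-round protocol with $\mathbb E\,\mathrm{err}^2\le\varepsilon^2$ satisfies*
$$\mathbb ET\ge(6+18\cdot7^{-r})\log(1/\varepsilon)-C.$$

*Proof.* Fix the seed as before, and let $\{i,j,k\}=\{1,2,3\}$. The vector $b_k$ enters $x^*_{S_i}$ through a $2\times2$ submatrix of $Q^{-1}$ with determinant $\pm Q_{ik}/\det Q\ne0$. Hence $h(x^*_{S_i}|b_i,b_j)$ is finite, and
$$I(b_j;b_i,x^*_{S_i})\le C,\qquad I(M_i;x^*_{S_i}|b_i)\ge2L-C.$$
Put $W_i=H(M_i|b_i,x^*_{S_i})$ and $W=\sum_iW_i$. By (7), $\mathbb ET\ge6L+W-C$.

Let $\Pi_a$ be the transcript of the first $a$ rounds. The message $Z$ from $j$ to $i$ in round $a$ is a function of $M_i$, and also a function of $(b_j,\Pi_{a-1})$. Thus
$$H(Z)\le W_i+I(b_j,\Pi_{a-1};b_i,x^*_{S_i})\le W_i+H(\Pi_{a-1})+C.$$
Summing over the six messages gives $H(\Pi_a)\le7H(\Pi_{a-1})+2W+C$. Hence $H(M)\le7^r(2W+C)/6$. The proof of Theorem 3 shows that $M$ resolves $b$, so $H(M)\ge6L-C$. Therefore $W\ge18\cdot7^{-r}L-C$. □

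## 6 Conclusion

For smooth strongly convex problems with local domains and private linear terms, each bit of accuracy asymptotically costs at least $2\sum_p(N_p-1)$ transmitted bits. For unconstrained quadratics with a generic Hessian, this coefficient is attained exactly when the connectivity assumption of [1] holds. The upper bound extends to the nonquadratic problems of Theorem 1.

We have not determined the optimal coefficient with active local constraints, or for nongeneric Hessians when no agent holds all components. The quantizer of Lemma 4 comes from an existence argument, and we do not give an efficient encoder for it.
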